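\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}

\title[Diagonal sections of Markov products]{A short proof of the exact bounds for diagonal sections of Markov products of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a bivariate copula $C$, let $\Psi(C)$ be the Markov product $C^T*C$. Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar found the exact lower and upper bounds for the diagonal section of $\Psi(C)$ under the constraint $\Psi(C)(a,a)=d$, where $a\in(0,1)$ and $d\in[a^2,a]$. We give a short self-contained proof of both bounds and of their attainment. The bounds come from one application of the Cauchy--Schwarz inequality, and the extremal copulas $C$ are given by formulas. Neither discretization nor matrix theory is needed.
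\end{abstract}

\maketitle

\section{Introduction}

Copulas separate the dependence between continuous random variables from their marginal distributions \cite{Nel06}. How strongly one variable is determined by another can be measured by Chatterjee's rank correlation $\xi$, see \cite{DeSiSt13,Ch21}. For a pair with copula $C$ it equals
$$\xi(C)=6\int_0^1\Psi(C)(u,u)\,du-2,$$
where $\Psi(C)=C^T*C$ is a Markov product, see \cite[Theorem~4]{Fu24}. This formula draws attention to the diagonal section of $\Psi(C)$.

Fuchs \cite{Fu24} observed that $\Psi(C)(u,u)\ge u^2$. Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar \cite[Theorems~5.5 and~6.8]{DKS26} then obtained the best possible lower and upper bounds when the value at one point of $(0,1)$ is prescribed. Their proof, the only one known to us, first shows that checkerboard approximation on a symmetric mesh preserves the range of $\Psi$, and then applies a determinant inequality. For sharpness, it constructs a candidate for $\Psi(C)$ and shows that a preimage $C$ exists. This uses a calculus of matrices attached to checkerboard copulas, together with the complete positivity of nonnegative positive semidefinite $3\times3$ matrices. The upper bound also requires a concavity analysis of the bounding function and a decomposition of preimages into ordinal sums.

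We reprove both theorems in full without these tools. We work with the standard deviation $\sigma_C(u)$ of $\partial_1C(\cdot,u)$ and with the inequality
$$\sigma_C(x)^2-\sigma_C(x)\sigma_C(y)\le x(y-x),\qquad 0\le x\le y\le1.$$
Solving it for $\sigma_C(y)$ gives the lower bound, and solving it for $\sigma_C(x)$ gives the upper bound. Equality holds for an explicit family of copulas $C$ whose function $\sigma_C$ is a tent, so this one family shows that both bounds are sharp. The remaining pieces, where the upper bound equals $u$, are attained by an ordinal sum with a single independence block.

Several ingredients come from earlier work. The displayed inequality is a form of \cite[Proposition~5.1]{DKS26}, whose determinant inequality is equivalent to our Cauchy--Schwarz step. From \cite{DKS26} we also take the ideas of exchanging the two points and of halving the work by a reflection. Our tent copulas belong to the class $uv+f(u)g(v)$ of Rodr\'{\i}guez-Lallena and \'Ubeda-Flores \cite{RoUb04}. They are asymmetric relatives of the tent copulas that Orenday Lares and Rockel \cite{OrRo26} used to compare $\xi$ with Blomqvist's $\beta$. No result of these papers is assumed below.

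Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:tent} contains the inequality and the tent copulas. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

We write $\II=[0,1]$ and $z_+=\max\{z,0\}$. A \emph{copula} is a distribution function on $\II^2$ with uniform marginals, such as $\Pi(u,v)=uv$ or $M(u,v)=\min\{u,v\}$. A \emph{checkerboard copula} is a copula that is bilinear on each cell of some finite rectangular grid, not necessarily equidistant.

Let $C$ be a copula. For $u\in\II$ the derivative $h_u(t)=\partial_1C(t,u)$ exists for almost all $t$, and $\int_0^1h_u\,dt=u$. If $x\le y$, then $C(t,x)$, $C(t,y)-C(t,x)$ and $t-C(t,y)$ are nondecreasing in $t$, so $0\le h_x\le h_y\le1$ almost everywhere. The Markov product \cite{DNO92} of $C^T$ and $C$ is the copula
$$\Psi(C)(u,v)=\int_0^1h_u(t)h_v(t)\,dt.$$
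If $C$ is a checkerboard copula, then so is $\Psi(C)$, because $u\mapsto h_u(t)$ is affine between consecutive grid points for almost every $t$. Put
$$\sigma_C(u)=\Big(\int_0^1\big(h_u(t)-u\big)^2dt\Big)^{1/2}.$$
Expanding the square and using $h_u^2\le h_u$, we get
\begin{equation}\label{eq:sigma}
u^2\le u^2+\sigma_C(u)^2=\Psi(C)(u,u)\le u.
\end{equation}

Throughout the paper we fix $a\in(0,1)$ and $d\in[a^2,a]$, and we set
$$s=\sqrt{d-a^2},\qquad \CC(a,d)=\{C\mid\Psi(C)(a,a)=d\}=\{C\mid\sigma_C(a)=s\}.$$

The \emph{reflection} $\check C(t,u)=t-C(t,1-u)$ is an involution on copulas that preserves checkerboard copulas. Since $\partial_1\check C(t,u)=1-h_{1-u}(t)$, we have $\sigma_{\check C}(1-u)=\sigma_C(u)$, that is,
\begin{equation}\label{eq:reflect}
\Psi(C)(u,u)=2u-1+\Psi(\check C)(1-u,1-u).
\end{equation}
Hence the reflection maps $\CC(a,d)$ bijectively onto $\CC(\hat a,\hat d)$, where $\hat a=1-a$ and $\hat d=d+1-2a$. The number $s$ is the same for both classes. By \eqref{eq:reflect}, a bound for $\CC(\hat a,\hat d)$ at $1-u$, together with a copula attaining it, transfers to $\CC(a,d)$ at $u$.

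\section{A two-point inequality and tent copulas}\label{sec:tent}

\begin{lemma}\label{lem:ineq}
For every copula $C$ and all $0\le x\le y\le1$,
\begin{equation}\label{eq:key}
\sigma_C(x)^2-\sigma_C(x)\sigma_C(y)\le x(y-x).
\end{equation}
\end{lemma}

\begin{proof}
By $0\le h_x\le h_y$ and the Cauchy--Schwarz inequality,
\begin{align*}
x^2+\sigma_C(x)^2=\int_0^1h_x^2\,dt\le\int_0^1h_xh_y\,dt
&=xy+\int_0^1(h_x-x)(h_y-y)\,dt\\
&\le xy+\sigma_C(x)\sigma_C(y).\qedhere
\end{align*}
\end{proof}

The second lemma supplies copulas for which \eqref{eq:key} is an equality.

\begin{lemma}\label{lem:tent}
For $0<x<b\le1$ let
$$k(t)=\min\{(b-x)t,\;x(1-t)\},\qquad \varphi(u)=\min\Big\{\frac ux,\;\frac{(b-u)_+}{b-x}\Big\}.$$
Then $T(t,u)=T_{x,b}(t,u)=tu+k(t)\varphi(u)$ is a checkerboard copula, and
\begin{equation}\label{eq:tent}
\sigma_T(y)=\sqrt{\frac{x}{b-x}}\;(b-y)_+\qquad\text{for all } y\in[x,1].
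\end{equation}
In particular, $T$ gives equality in \eqref{eq:key} for all $y\in[x,b]$.
\end{lemma}

\begin{proof}
The functions $k$ and $\varphi$ are continuous, piecewise linear, and zero at $0$ and $1$. So $T$ is piecewise bilinear and has the boundary values of a copula. The slope of $k$ is $b-x$ on $(0,\frac xb)$ and $-x$ on $(\frac xb,1)$, while the slopes of $\varphi$ lie in $\{\frac1x,-\frac1{b-x},0\}$. Therefore the density $1+k'(t)\varphi'(u)$ is nonnegative, and $T$ is a checkerboard copula. Since $\partial_1T(t,u)-u=k'(t)\varphi(u)$ and
$$\int_0^1k'(t)^2dt=\frac xb\,(b-x)^2+\frac{b-x}b\,x^2=x(b-x),$$
we have $\sigma_T=\sqrt{x(b-x)}\,\varphi$, which gives \eqref{eq:tent}. For $y\in[x,b]$ the left side of \eqref{eq:key} is thus $x(b-x)-x(b-y)=x(y-x)$.
\end{proof}

\section{Lower bound for the diagonal section of $\Psi(C)$}\label{sec:lower}

Here we solve \eqref{eq:key} for $\sigma_C(y)$. Let
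$$a^*=\frac da\in[a,1],\qquad a^{**}=\frac{a-d}{1-a}\in[0,a].$$

\begin{proposition}\label{prop:lower}
Suppose that $d>a^2$. Every $C\in\CC(a,d)$ satisfies $\sigma_C(u)\ge\frac as(a^*-u)_+$ for all $u\in[a,1]$. The copula $T_{a,a^*}$ lies in $\CC(a,d)$ and gives equality for all these $u$.
\end{proposition}

\begin{proof}
We have $s^2=a(a^*-a)>0$. Lemma~\ref{lem:ineq} with $(x,y)=(a,u)$ gives
$$s\,\sigma_C(u)\ge s^2-a(u-a)=a(a^*-u),$$
and the bound follows because $\sigma_C(u)\ge0$. For $T=T_{a,a^*}$, formula \eqref{eq:tent} reads $\sigma_T(u)=\frac as(a^*-u)_+$ on $[a,1]$. In particular, $\sigma_T(a)=s$.
\end{proof}

We can now deduce \cite[Theorem~5.5]{DKS26}.

\begin{theorem}\label{thm:lower}
Let $a\in(0,1)$ and $d\in[a^2,a]$, and let $C$ be a copula with $\Psi(C)(a,a)=d$. If $d=a^2$, then $\Psi(C)(u,u)\ge u^2$ for all $u\in\II$. If $d>a^2$, then
$$\Psi(C)(u,u)\ge\begin{cases}
\frac{d+1-2a}{d-a^2}(u-a)^2+2(u-a)+d; & \text{if } a^{**}\le u\le a,\\[1mm]
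\frac{d}{d-a^2}(u-a)^2+d; & \text{if } a\le u\le a^*,\\[1mm]
u^2; & \text{otherwise.}
\end{cases}$$
In both cases there are checkerboard copulas $A_1,A_2\in\CC(a,d)$ such that the checkerboard copula $\Psi(A_1)$ attains the bound at every $u\in[a,1]$, and the checkerboard copula $\Psi(A_2)$ attains it at every $u\in[0,a]$.
\end{theorem}

\begin{proof}
If $d=a^2$, use \eqref{eq:sigma} and take $A_1=A_2=\Pi$. Let $d>a^2$. For $u\ge a$ the claim is Proposition~\ref{prop:lower} with $A_1=T_{a,a^*}$, because $\Psi(C)(u,u)=u^2+\sigma_C(u)^2$ and
$$u^2+\frac{a^2}{s^2}(a^*-u)^2=u^2+\frac{(d-au)^2}{d-a^2}=\frac d{d-a^2}(u-a)^2+d.$$
For $u\le a$ we apply this to $\CC(\hat a,\hat d)$ at $1-u$, noting that $\hat d/\hat a=1-a^{**}$. By \eqref{eq:reflect}, the bound is $2u-1+\frac{\hat d}{s^2}(u-a)^2+\hat d$ on $[a^{**},a]$ and $2u-1+(1-u)^2=u^2$ on $[0,a^{**}]$, as stated. We take for $A_2$ the reflection of $T_{\hat a,1-a^{**}}$.
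\end{proof}

\begin{example}
For $a=\frac25$ and $d=\frac8{25}$ we have $a^*=\frac45$. The copula $A_1=T_{2/5,4/5}$ has the density
$$\begin{bmatrix}2&0&1\\0&2&1\end{bmatrix}$$
on the grid $\{0,\frac12,1\}\times\{0,\frac25,\frac45,1\}$. It is an explicit preimage under $\Psi$ of the copula $A$ from \cite[Example~5.8]{DKS26}.
\end{example}

\section{Upper bound for the diagonal section of $\Psi(C)$}\label{sec:upper}

Now we solve \eqref{eq:key} for $\sigma_C(x)$. The prescribed point is still $a$ and the variable is still $u$, whereas \cite[Section~6]{DKS26} interchanges these two letters and writes $w$ for $d$. Let
$$c^*=\frac{d-a^2}{d+1-2a},\qquad c^{**}=\frac{a^2}d\in[a,1].$$
Since $d+1-2a=s^2+(1-a)^2$, we have $c^*\in[0,1)$ and
\begin{equation}\label{eq:c}
s^2=\frac{c^*}{1-c^*}\,(1-a)^2.
\end{equation}
As $s^2\le a(1-a)$, it follows that $c^*\le a$. Define
\begin{align*}
f(u)&=au+\tfrac12s^2+s\sqrt{u(a-u)+\tfrac14s^2}, && u\in[0,a],\\
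g(u)&=au+u-a+\tfrac12s^2+s\sqrt{(1-u)(u-a)+\tfrac14s^2}, && u\in[a,1].
\end{align*}

We begin with the piece on which the trivial bound $u$ is attained.

\begin{proposition}\label{prop:outer}
There is a copula $E\in\CC(a,d)$ with $\Psi(E)(u,u)=u$ for all $u\in[0,c^*]$.
\end{proposition}

\begin{proof}
Write $c=c^*$. Let $E$ be the ordinal sum that equals $c+\frac{(t-c)(u-c)}{1-c}$ for $(t,u)\in[c,1]^2$ and equals $M$ elsewhere. It spreads the mass $c$ uniformly on the diagonal of $[0,c]^2$ and the mass $1-c$ uniformly on $[c,1]^2$. For $u\le c$, the function $\partial_1E(\cdot,u)$ is the indicator of $(0,u)$, so $\Psi(E)(u,u)=u$. The function $\partial_1E(\cdot,a)$ equals $1$ on $(0,c)$ and $\frac{a-c}{1-c}$ on $(c,1)$. By \eqref{eq:c}, its variance is
$$\sigma_E(a)^2=c(1-c)\Big(\frac{1-a}{1-c}\Big)^2=s^2,$$
so $E\in\CC(a,d)$.
\end{proof}

The curved piece is attained by the same tent copulas as the lower bound.

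\begin{proposition}\label{prop:upper}
For each $u\in[c^*,a]$, the maximum of $\Psi(C)(u,u)$ over $C\in\CC(a,d)$ exists and equals $f(u)$.
\end{proposition}

\begin{proof}
Let $\rho=\frac s2+\sqrt{u(a-u)+\frac14s^2}$ be the larger root of the equation
\begin{equation}\label{eq:quad}
z^2-sz=u(a-u).
\end{equation}
Then $u^2+\rho^2=au+s\rho=f(u)$. For $C\in\CC(a,d)$, Lemma~\ref{lem:ineq} with $(x,y)=(u,a)$ gives $\sigma_C(u)^2-s\,\sigma_C(u)\le u(a-u)$. Hence $\sigma_C(u)\le\rho$, that is, $\Psi(C)(u,u)\le f(u)$.

If $u=a$, then $f(u)=d$. If $u=0$, then $c^*=0$, so $s=0$ and $f(u)=0$. In these two cases every member of $\CC(a,d)$, for instance $E$, attains the bound.

Let $0<u<a$. The continuous function
$$b\mapsto\frac{u(b-a)^2}{b-u},\qquad b\in[a,1],$$
vanishes at $b=a$. At $b=1$ it equals $\frac u{1-u}(1-a)^2$, which is at least $s^2$ by \eqref{eq:c}, because $u\ge c^*$. Choose $b\in[a,1]$ at which it equals $s^2$, and let $T=T_{u,b}$. By Lemma~\ref{lem:tent}, we have $\sigma_T(a)=s$, and $\sigma_T(u)$ solves \eqref{eq:quad}. The smaller root of \eqref{eq:quad} is negative, since $u(a-u)>0$. Thus $T\in\CC(a,d)$ and $\sigma_T(u)=\rho$.
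\end{proof}

Together, the two propositions yield \cite[Theorem~6.8]{DKS26}.

\begin{theorem}\label{thm:upper}
Let $a\in(0,1)$ and $d\in[a^2,a]$, and let $C$ be a copula with $\Psi(C)(a,a)=d$. Then
$$\Psi(C)(u,u)\le\begin{cases}
f(u); & \text{if } c^*\le u\le a,\\
g(u); & \text{if } a\le u\le c^{**},\\
u; & \text{otherwise.}
\end{cases}$$
For each $u\in\II$, equality holds for some copula $C$ with $\Psi(C)(a,a)=d$.
\end{theorem}

\begin{proof}
For $u\le a$, combine \eqref{eq:sigma} with Propositions~\ref{prop:outer} and~\ref{prop:upper}. For $u\ge a$, apply this case to $\CC(\hat a,\hat d)$ at $1-u$. For that class the number $c^*$ becomes $s^2/d=1-c^{**}$. By \eqref{eq:reflect}, the attained bound is therefore
$$2u-1+(1-a)(1-u)+\tfrac12s^2+s\sqrt{(1-u)(u-a)+\tfrac14s^2}=g(u)$$
for $a\le u\le c^{**}$, and $2u-1+(1-u)=u$ for $u>c^{**}$.
\end{proof}

\begin{remark}
Let $O=(0,0)$ and $P_u=(u,\sigma_C(u))$. Inequality \eqref{eq:key} says that $P_x\cdot(P_y-P_x)\ge0$ for $x\le y$. If $P_x$ is given, this confines $P_y$ to a half-plane. If $P_y$ is given, it confines $P_x$ to the disc with diameter $OP_y$. In these coordinates the lower bound consists of line segments and the upper bound consists of circular arcs. This explains the quadratic pieces in Theorem~\ref{thm:lower} and the square roots in Theorem~\ref{thm:upper}.
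\end{remark}

\begin{example}
Let $a=\frac25$, $d=\frac15$ and $u=\frac15$, as in \cite[Example~6.9]{DKS26}. Then $s=\frac15$ and $c^*=\frac1{10}$, and the proof of Proposition~\ref{prop:upper} selects $b=\frac{5+\sqrt5}{10}$. The copula $T_{u,b}$ attains the upper bound $f(u)=ub=\frac{5+\sqrt5}{50}$.
\end{example}

\section{Concluding remarks}

Both bounds express the single inequality \eqref{eq:key}, and the tent copulas are equality cases of it. The proof also explains a difference noted in \cite{DKS26}. For the lower bound on $[a,1]$, the peak of the tent is at the prescribed point $a$, so one copula serves all $u$. For the upper bound on $(c^*,a)$, the peak is at the variable point $u$, so the copula changes with $u$.

We have only treated one prescribed value of the diagonal section. The case of several prescribed values, and the questions of \cite[Section~4]{DKS26} about matrices of checkerboard copulas in the range of $\Psi$, are not addressed here.

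\end{document}
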